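\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\Gg}{\mathcal{G}}

\begin{document}

\title{Domination bounds for the bipartite quadratic assignment problem by reduction to the linear case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\'Custi\'c and Punnen proved that, in both variants of the \emph{bipartite quadratic assignment problem}, at least a fraction $\frac{1}{mn}$ of the solutions are no better than the average. We give a simpler proof of this sharp bound by applying a short observation about linear functions twice. The proof needs no formula for the average, no partition of the solution set and no counting of cost elements. The same observation shows that their $O(m^2n^2)$ rounding procedure achieves domination ratio $\frac{1}{\min\{m,n\}}$. This also yields the domination numbers that they obtained by an $O(m^3n^3)$ neighborhood search. \medskip

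\noindent\emph{Keywords:} Quadratic assignment, domination analysis, conditional expectation, rounding.
\end{abstract}

\section{Introduction}

Let $m,n,r,s$ be positive integers, let $Q=(q_{ijk\ell})$ be a real $m\times r\times s\times n$ array, and let $c=(c_{ij})$ and $d=(d_{k\ell})$ be real matrices of sizes $m\times r$ and $s\times n$. We consider the problem
\begin{align}
\text{Minimize}\qquad & f(x,y)=\sum_{i,j,k,\ell}q_{ijk\ell}x_{ij}y_{k\ell}+\sum_{i,j}c_{ij}x_{ij}+\sum_{k,\ell}d_{k\ell}y_{k\ell}\nonumber\\
\text{subject to}\qquad & \sum_{j=1}^r x_{ij}=1\qquad i=1,\ldots,m,\label{eq:x}\\
& \sum_{k=1}^s y_{k\ell}=1\qquad \ell=1,\ldots,n,\label{eq:y}\\
& x_{ij},\ y_{k\ell}\in\{0,1\}\qquad\text{for all } i,j,k,\ell.\nonumber
\end{align}
The choices $(r,s)=(n,m)$ and $(r,s)=(m,n)$ give, respectively, the two variants BQAP1 and BQAP2 of the \emph{bipartite quadratic assignment problem}~\cite{PW,CP}.

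Domination analysis~\cite{GP} judges a heuristic by the number of solutions that are no better than its output. The main theorem of \'Custi\'c and Punnen~\cite[Theorem~2]{CP} states that at least $n^{m-1}m^{n-1}$ solutions of BQAP1, and at least $m^{m-1}n^{n-1}$ solutions of BQAP2, are no better than the average. Their proof is elementary and has three steps. They derive a formula for the average by counting the solutions that use each entry of $Q$, $c$ and $d$. They partition the solutions, by cyclic shifts, into classes of size $mn$. Finally, they repeat the three counts inside a class and compare the result with the formula. This method goes back to work of Punnen, Sripratak and Karapetyan~\cite{PSK} on bipartite boolean quadratic programs, and it was later used for the bilinear assignment problem~\cite{CSPB}. We know of no other proof of the theorem.

In this paper we avoid all three steps by treating $x$ and $y$ one after the other. Each stage involves only an affine function, so the products $x_{ij}y_{k\ell}$ never have to be examined. The first stage keeps a fraction $\frac1r$ of the solutions and the second a fraction $\frac1s$. A heuristic that solves the first stage optimally loses only the second factor, and this gives a short proof of a stronger form of \cite[Theorem~7]{CP}. The NP-hardness results of \cite{CP} are independent of these bounds and are not considered here.

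Our two tools are known; the contribution is their combination. The affine case is proved by a standard coupling. Alon, Emek, Feldman and Tennenholtz~\cite{AEFT} used such a coupling for weighted Bernoulli sums (see Milojevi\'c and Sudakov~\cite{MS}). It is akin to the random partition argument for nonnegative $k$-sums recalled in \cite{AHS}, and to complete mixability~\cite{WW}. Like the proof in \cite{CP}, it rests on the fact that some term of a sum is at least the mean of the terms. The second tool, averaging out $y$, is the method of conditional expectations. It is implicit in the rounding procedures of \cite{PSK,CP}, where it serves to find one good solution rather than to count bad ones.

We write $\xx$ for the set of 0-1 $m\times r$ matrices satisfying \eqref{eq:x} and $\yy$ for the set of 0-1 $s\times n$ matrices satisfying \eqref{eq:y}, so that $|\xx|=r^m$ and $|\yy|=s^n$. The average of $f$ over $\xx\times\yy$ is denoted by $\Aa$, and $\Gg=\{(x,y)\in\xx\times\yy\colon f(x,y)\geq\Aa\}$.

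\section{Solutions no better than the average}

We begin with the linear case.

\begin{lemma}\label{lem:lin}
An affine function $h$ on $\xx$ is greater than or equal to its average $\mu$ at no fewer than $r^{m-1}$ points of $\xx$.
\end{lemma}
\begin{proof}
We may drop the constant term and write $h(x)=\sum_{i,j}w_{ij}x_{ij}$, the sum of one entry from each row of a matrix $w$. Shuffle the entries within each row of $w$, uniformly at random and independently, and let $S_1,\ldots,S_r$ be the resulting column sums. Each $S_j$ is distributed as $h(x)$ for a uniformly random $x\in\xx$. The total $S_1+\cdots+S_r$ does not depend on the shuffle, so it equals its expectation $r\mu$. Hence there is always some $j$ with $S_j\geq\mu$, and
\[
1\leq\sum_{j=1}^r\Pr(S_j\geq\mu)=r\Pr(h(x)\geq\mu).\qedhere
\]
\end{proof}

By transposition, the lemma holds on $\yy$ with $s^{n-1}$ in place of $r^{m-1}$. The theorem of \'Custi\'c and Punnen now follows for both variants at once.

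\begin{theorem}\label{thm:dom}
$|\Gg|\geq r^{m-1}s^{n-1}$. In particular, $|\Gg|\geq n^{m-1}m^{n-1}$ for BQAP1 and $|\Gg|\geq m^{m-1}n^{n-1}$ for BQAP2.
\end{theorem}
\begin{proof}
Let $g(x)$ be the average of $f(x,y)$ over $y\in\yy$. Then $g$ is affine with average $\Aa$, and each $f(x,\cdot)$ is affine with average $g(x)$. By Lemma~\ref{lem:lin}, at least $r^{m-1}$ choices of $x$ satisfy $g(x)\geq\Aa$, and for each of them at least $s^{n-1}$ choices of $y$ satisfy $f(x,y)\geq g(x)\geq\Aa$.
\end{proof}

As observed in \cite{CP}, the bound is attained. For $f(x,y)=x_{11}y_{11}$, the set $\Gg$ consists of the $r^{m-1}s^{n-1}$ solutions with $x_{11}=y_{11}=1$.

The \emph{domination number} of a heuristic is the minimum, over all instances of a given size, of the number of solutions whose value is at least that of its output. Dividing by $|\xx||\yy|$ gives the \emph{domination ratio}. By Theorem~\ref{thm:dom}, a heuristic for BQAP1 or BQAP2 whose output value never exceeds $\Aa$ has domination ratio at least $\frac{1}{mn}$.

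\section{Domination analysis of the rounding procedure}

The proof of Theorem~\ref{thm:dom} suggests choosing $x^*\in\xx$ to minimize $g$, and then $y^*\in\yy$ to minimize $f(x^*,\cdot)$. We have $g(x)=f(x,\bar y)$, where every entry of $\bar y$ is $\frac1s$. This is therefore the \emph{round-$x$ optimize-$y$} procedure (RxOy) of \cite{PSK,CP}, started from the uniform fractional solution. Exchanging the roles of $x$ and $y$ gives their procedure RyOx. Throughout this section, both are started from that point.

Each step computes the coefficients of an affine function and selects a smallest one in every row or in every column. The running time is thus $O(mnrs)$, which is $O(m^2n^2)$ for BQAP1 and BQAP2. The analysis in \cite{CP} compares the output with $\Aa$ and gives the ratio $\frac{1}{mn}$. Comparing it with $g(x)$ gives more.

\begin{theorem}\label{thm:round}
RxOy has domination ratio at least $\frac1s$, and RyOx has domination ratio at least $\frac1r$. Hence, for BQAP1 and BQAP2, domination ratio $\frac{1}{\min\{m,n\}}$ can be achieved in $O(m^2n^2)$ time.
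\end{theorem}
\begin{proof}
For \emph{every} $x\in\xx$, Lemma~\ref{lem:lin} gives at least $s^{n-1}$ choices of $y$ such that
\[
f(x,y)\geq g(x)\geq g(x^*)\geq f(x^*,y^*).
\]
This proves the claim for RxOy, and the claim for RyOx is symmetric. For the last statement, take the better of the two outputs.
\end{proof}

The bound for RxOy is almost exact. Fix $x^0\in\xx$, let $\delta(x)=\sum_{i,j}(1-x^0_{ij})x_{ij}$ be the number of rows in which $x$ differs from $x^0$, and put $f(x,y)=\delta(x)\left(y_{11}-\frac{1}{2s}\right)$. Then $g(x)=\frac{\delta(x)}{2s}$, so $x^*=x^0$ and the output has value $0$. Since $f(x,y)\geq0$ only if $x=x^0$ or $y_{11}=1$, the domination ratio of RxOy is at most $\frac1s+r^{-m}$.

Finally, we recover the domination numbers of \cite[Theorem~7]{CP}. They were obtained there in $O(m^3n^3)$ time, by a neighborhood search and an inclusion--exclusion count. We assume $m,n\geq2$, since otherwise Theorem~\ref{thm:round} already gives an optimal solution.

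\begin{corollary}
In $O(m^2n^2)$ time one can achieve domination number $\Omega(m^{n-1}n^{m-1}+m^{n+1}n+mn^{m+1})$ for BQAP1 and $\Omega(m^{m-1}n^{n-1}+m^2n^n+m^mn^2)$ for BQAP2.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:round} gives domination number at least $D=\max\{r^{m-1}s^n,\,r^ms^{n-1}\}$. In both sums the first term is $r^{m-1}s^{n-1}$. The second term is at most $2r^{m-1}s^n$: for BQAP1 use $m\leq 2^{m-1}\leq 2n^{m-2}$, and for BQAP2 use $m^2\leq 2m^{m-1}$. By symmetry, the third term is at most $2r^ms^{n-1}$. Each sum is therefore at most $5D$.
\end{proof}

\end{document}
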